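# On the Right-Hand Sides Without Low Rank Solutions for Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

Consider $m$ linear equations in a positive semidefinite matrix of order $n$, where $p\ge 1$, and $m=(p+1)(p+2)/2$ in the real case or $m=(p+1)^2$ in the complex case. If $n\ge p+2$ and the solution set is nonempty and bounded, then a solution of rank at most $p$ is known to exist. In this paper we drop boundedness and study the right-hand sides for which the system is feasible but has no such solution. For arbitrary constraint matrices, we prove that they form at most $2^{p+1-\rho}$ disjoint convex cones, where $n-\rho$ is the largest rank of a positive semidefinite solution of the homogeneous system. The bound is attained whenever $n\ge p+2$ and $0\le\rho\le p+1$. For almost all constraint matrices there is at most one cone. Consequences for joint ranges of quadratic functions are discussed.

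*Key words:* rank reduction; linear matrix inequality; joint range; hidden convexity

*MSC subject classification:* Primary: 90C22, 15A03; secondary: 15A60, 14P10

## 1. Introduction

Low-rank solutions of linear matrix inequalities (LMI) matter because they solve the nonconvex problems from which the LMI arise. A rank-1 solution solves a system of quadratic equations, a rank-$p$ Gram matrix places a configuration of points in dimension $p$, and a rank-$p$ completion of a covariance matrix explains it by $p$ factors. In each case the model fixes the constraint matrices, and the data supply the right-hand side.

Let $d(k)$ be the real dimension of the space of real symmetric, or complex Hermitian, matrices of order $k$. A feasible system with fewer than $d(p+1)$ equations has a solution of rank at most $p$. This is due to Barvinok [4] and Pataki [17]; see Huang and Zhang [14] for the complex case. Au-Yeung and Poon [3], building on Bohnenblust [9], and Barvinok [5] obtained the same conclusion for exactly $d(p+1)$ equations, provided that $1\le p\le n-2$ and the solution set is bounded. Ai, Huang, and Zhang [1] gave a constructive proof. They also observed that boundedness is needed, since the equations could fix a principal submatrix of order $p+1$ to be the identity [1, Example 2.3].

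That observation leads to our question. Fix any $d(p+1)$ constraint matrices, and call a right-hand side *exceptional* if the system is feasible but has no solution of rank at most $p$. What can the set of exceptional right-hand sides look like?

The closest earlier results that we know concern special systems. Suppose that the off-diagonal entries of a real matrix of order $p+2$ are prescribed. A theorem of Shapiro [19] in factor analysis (see Ning et al. [16, Theorem 3]) says that the data are exceptional exactly when they are irreducible and can be made nonpositive by changing signs of rows and corresponding columns. These data form $2^{p+1}$ convex cones. For $p=1$ over the reals, the question concerns the joint range of three quadratic forms. Polyak [18] proved that this range is convex if $n\ge3$ and some combination of the forms is positive definite. Without definiteness, Flores-Bazán and Opazo [12] characterized convexity for two inhomogeneous quadratic functions; see also Xu and Pokutta [21]. Blekherman and Dunbar [7] studied three forms without a common zero, and Hoang and Nguyen [13] studied the sum of the joint range and an orthant.

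We show that the picture seen in factor analysis is universal. For every $p\ge1$, over either field, and for arbitrary constraint matrices, the exceptional set has at most $2^{p+1}$ connected components, and each is a convex cone. The bound does not depend on $n$. We also obtain the sharp bound in terms of the largest rank of a recession direction, which interpolates between Shapiro's example and the bounded case. In §2 we prove these results. In §3 we treat generic constraints and draw some consequences.

## 2. The exceptional right-hand sides

Let $\mathcal F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal{SF}^n$ be the real space of Hermitian matrices of order $n$ over $\mathcal F$, with $X\cdot Y=\operatorname{tr}(XY)$. Its dimension $d(n)$ is $n(n+1)/2$ or $n^2$, respectively. The positive semidefinite and positive definite cones are $\mathcal{SF}^n_+$ and $\mathcal{SF}^n_{++}$. For a subspace $W\subseteq\mathcal F^n$, let $P_W$ be the orthogonal projector, let $\mathcal S(W)$ consist of the matrices in $\mathcal{SF}^n$ with range in $W$, and let $Y|_W=P_WYP_W$ be the *compression* of $Y$.

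We use the following result of [3, 5], in the form given in [1, Theorem 2.4].

**Theorem 2.1.** *Let $1\le p\le n-2$. If an affine subspace of $\mathcal{SF}^n$ of codimension at most $d(p+1)$ meets $\mathcal{SF}^n_+$ in a nonempty bounded set, then this set contains a matrix of rank at most $p$.*

Let $p\ge1$, $r=p+1$, and $m=d(r)$. Given $A_1,\dots,A_m\in\mathcal{SF}^n$, put
$$\mathcal A(X)=(A_1\cdot X,\dots,A_m\cdot X),\qquad \Omega(b)=\{X\succeq0\mid\mathcal A(X)=b\},$$
$$\mathcal M=\operatorname{span}\{A_1,\dots,A_m\},\qquad \mathcal K=\Omega(0),\qquad \rho=n-\max_{X\in\mathcal K}\operatorname{rank}(X).$$
The exceptional set is
$$E=\{b\in\mathbb R^m\mid\Omega(b)\ne\varnothing,\ \operatorname{rank}(X)>p\text{ for all }X\in\Omega(b)\}.$$
By a convex cone we mean a convex set invariant under positive scaling. It need not be open or closed.

**Theorem 2.2.** *Let $p\ge1$, $m=d(p+1)$, and let $A_1,\dots,A_m\in\mathcal{SF}^n$ be arbitrary. Every connected component of $E$ is a convex cone, and the number of components is at most $2^{p+1-\rho}$. In particular, $E$ is empty if $\rho>p+1$.*

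Bounded solution sets correspond to $\rho=n$. Thus the statement contains Theorem 2.1, which is an ingredient of its proof.

We first describe the ideas. If $b$ is exceptional, Theorem 2.1 forces every semidefinite program over $\Omega(b)$ with positive definite cost $C$ to have a unique, strictly complementary solution. The dual solution depends only on the component containing $b$, and convexity follows. Distinct components give distinct matrices of nullity $r$ in $(C+\mathcal M)\cap\mathcal{SF}^n_+$, for every $C$. To count the components, it therefore suffices to find one $C$ with few such matrices. We find it near the boundary of the set of admissible costs. There the matrices merge at most in pairs onto those of a problem with smaller $r$.

A standard separation argument shows that
$$\mathcal C:=\mathcal{SF}^n_{++}+\mathcal M=\{C\mid C\cdot X>0\text{ for all }0\ne X\in\mathcal K\}.\tag{1}$$
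In particular,
$$P_{N^\perp}\in\mathcal C\quad\text{whenever $\mathcal A$ is injective on }\mathcal S(N).\tag{2}$$
We also recall the usual rank reduction step. Let $X\in\Omega(b)$ have range $N$. If $\mathcal A$ is not injective on $\mathcal S(N)$, then moving from $X$ along a null direction produces a solution of smaller rank.

Call an $r$-dimensional subspace $W$ *basic* if $\mathcal A:\mathcal S(W)\to\mathbb R^m$ is bijective. In that case the compression $\mathcal M\to\mathcal S(W)$ is bijective too. The basic subspaces form an open subset $\mathcal G$ of the Grassmannian. For $W\in\mathcal G$, let $X_W(b)$ be the solution of $\mathcal A(X)=b$ in $\mathcal S(W)$. It is linear in $b$ and continuous in $W$. For $b\in E$, let $\mathcal B(b)$ be the set of ranges of the rank-$r$ matrices in $\Omega(b)$.

**Lemma 2.1.** *Let $b\in E$ and $\mathcal B=\mathcal B(b)$.*

(i) *If $Y\in\mathcal M$ is positive definite on a member of $\mathcal B$, then every subspace on which $Y$ is positive definite has dimension at most $r$, and belongs to $\mathcal B$ if its dimension is $r$.*

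(ii) *For each $C\in\mathcal C$ there is exactly one pair $(X,S)$ with $X\in\Omega(b)$, $0\preceq S\in C+\mathcal M$, and $X\cdot S=0$. It depends continuously on $C$, and $\ker S=\operatorname{range}X\in\mathcal B$.*

(iii) *$\mathcal B$ is a connected component of $\mathcal G$.*

**Proof.** Let $N$ be the range of a solution of least rank. By rank reduction, $\mathcal A$ is injective on $\mathcal S(N)$, so $d(\dim N)\le m$. Hence the least rank is $r$, and $\varnothing\ne\mathcal B\subseteq\mathcal G$. For $W\in\mathcal G$, the matrix $X_W(b)$ is positive semidefinite if and only if it is positive definite on $W$, because $b\in E$. Thus $\mathcal B$ is open and closed in $\mathcal G$. Being open, it has members that together span $\mathcal F^n$. Averaging finitely many solutions gives a positive definite $X^\circ\in\Omega(b)$.

We next note the following implication:
$$\Omega(b)\cap\mathcal S(N)\neq\varnothing,\ \text{ some $Y\in\mathcal M$ is positive definite on $N$}\ \Longrightarrow\ \dim N=r.\tag{3}$$
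Indeed, $\dim N\ge r$ because $b\in E$. The set $\Omega(b)\cap\mathcal S(N)$ is bounded, as $Y\cdot X$ is constant on it. Theorem 2.1, applied in $N$, excludes $\dim N\ge r+1$.

(i) Let $Y$ be positive definite on $W\in\mathcal B$. If $Y$ had more than $r$ positive eigenvalues, it would be positive definite on a subspace properly containing $W$, contrary to (3). So in a suitable basis $Y=\operatorname{diag}(Y_+,-Y_-)$, with $Y_+\succ0$ of order $r$ and $Y_-\succeq0$.

The $r$-dimensional subspaces on which $Y$ is positive definite are the graphs of the matrices $G$ with $G^{\mathrm H}Y_-G\prec Y_+$. They form a connected set $\mathcal P$, in which $\mathcal B\cap\mathcal P$ is nonempty and open. Suppose that $W_j\in\mathcal B$ converge to $W'\in\mathcal P$. The matrices $X_{W_j}(b)$ are bounded, since their inner product with $Y$ is constant. A cluster point lies in $\Omega(b)\cap\mathcal S(W')$, so $W'\in\mathcal B$. Therefore $\mathcal P\subseteq\mathcal B$.

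(ii) After translating by an element of $\mathcal M$, we may assume $C\succ0$. The program $\min\{C\cdot X\mid X\in\Omega(b)\}$ and its dual are strictly feasible. The pairs in question therefore exist, and they consist of any primal optimal solution together with any dual optimal slack.

For such a pair, $C-S\in\mathcal M$ is positive definite on $\ker S\supseteq\operatorname{range}X$. By (3), $\ker S=\operatorname{range}X\in\mathcal B$. Since $X$ and $S$ can be chosen independently, this subspace $W$ is the same for all pairs. It is basic, so it determines $X$, and the equation $S|_W=0$ determines $S$.

Finally, $C\cdot X+S\cdot X^\circ=C\cdot X^\circ$, so the pair is locally bounded in $C$. Its defining conditions are closed, and uniqueness gives continuity.

(iii) If $W\in\mathcal B$, then $C=P_{W^\perp}$ lies in $\mathcal C$ by (2), and its pair is $(X_W(b),C)$. Thus $\mathcal B$ is the image of the convex set $\mathcal C$ under the continuous map $C\mapsto\ker S$. It is connected, as well as open and closed in $\mathcal G$. □

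By (ii), for every $C\in\mathcal C$ there is a unique matrix $s_{\mathcal B}(C)$ such that
$$0\preceq s_{\mathcal B}(C)\in C+\mathcal M,\qquad \ker s_{\mathcal B}(C)\in\mathcal B.\tag{4}$$
The map $s_{\mathcal B}$ is continuous, and it depends on $b$ only through $\mathcal B$.

**Lemma 2.2.** *Let $b\in E$ and $\mathcal B=\mathcal B(b)$. The component of $E$ containing $b$ is the convex cone*
$$E_{\mathcal B}=\{b'\in\mathbb R^m\mid X_W(b')\text{ is positive definite on $W$ for all }W\in\mathcal B\}.$$
*It consists of those $b'\in E$ for which $\mathcal B(b')=\mathcal B$.*

**Proof.** The set $E_{\mathcal B}$ is a convex cone by linearity. Let $b'\in E_{\mathcal B}$, and let $X\in\Omega(b')$ have least rank, with range $N$. By rank reduction and (2), $C=P_{N^\perp}$ lies in $\mathcal C$. Put $S=s_{\mathcal B}(C)$, $W=\ker S$, and $X'=X_W(b')$. Since $(C-S)\cdot(X'-X)=0$, we have
$$C\cdot X'+S\cdot X=C\cdot X+S\cdot X'=0.$$
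Both terms on the left are nonnegative, so $C\cdot X'=0$. This gives $W\subseteq N$ and $\operatorname{rank}(X)\ge r$. Hence $b'\in E$, and $\mathcal B(b')=\mathcal B$ by Lemma 2.1(iii). Conversely, every $b'\in E$ with $\mathcal B(b')=\mathcal B$ lies in $E_{\mathcal B}$.

The convex sets $E_{\mathcal B}$ therefore partition $E$. Each is relatively open in $E$. To see this, fix $W\in\mathcal B$. If $b''\in E$ is close to $b'\in E_{\mathcal B}$, then $X_W(b'')$ is positive definite on $W$, and so $\mathcal B(b'')=\mathcal B$. □

We turn to the count. The next lemma is independent of the preceding ones, and in it $r$ may be any nonnegative integer. Its proof uses transversality, as in Alizadeh et al. [2], and two facts on semialgebraic maps [8, Chapters 2 and 9]. First, the image of a smooth map has dimension at most the largest rank of its differential. Second, the domain of a map $f$ has dimension
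$$\max_{j\ge0}\big(j+\dim\{x\mid\dim f^{-1}(x)=j\}\big),\tag{5}$$
where $\dim\varnothing=-\infty$.

**Lemma 2.3.** *Let $n\ge1$ and $r\ge0$. Let $\mathcal M\subseteq\mathcal{SF}^n$ be a subspace of dimension $d(r)$ with $\mathcal M\cap\mathcal{SF}^n_+=\{0\}$, and put*
$$\Sigma(C)=\{S\in C+\mathcal M\mid S\succeq0,\ \dim\ker S\ge r\}.$$
*Then $|\Sigma(C)|\le2^r$ for all $C$ in some nonempty open subset of $\mathcal{SF}^n_{++}$.*

**Proof.** We use induction on $r$. The case $r=0$ is clear, so let $r\ge1$.

Put $\mathcal L=\mathcal M^\perp$ and $D=\dim\mathcal L$, and let $\pi$ be the orthogonal projection onto $\mathcal L$. By separation, $\mathcal L$ contains a matrix $X^\circ\succ0$. In particular, $D\ge1$ and $n>r$. Since $X^\circ\cdot S=X^\circ\cdot\pi(S)$, the map $\pi$ is proper on $\mathcal{SF}^n_+$. Thus $Q=\pi(\mathcal{SF}^n_+)$ is a closed convex cone, different from $\mathcal L$, with interior $\pi(\mathcal{SF}^n_{++})$. Its boundary $\partial Q$ has dimension $D-1$.

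*Step 1: Removing a set of codimension two.* The positive semidefinite matrices of nullity $j$ form a connected real analytic manifold $\mathcal N_j$ of codimension $d(j)$. Its tangent space at $S$ is $\mathcal S(\ker S)^\perp$. The differential of $\pi$ on this manifold therefore has rank $D-\dim(\mathcal L\cap\mathcal S(\ker S))$. After stratification, it follows that
$$\Delta_1=\pi\big(\{S\succeq0\mid\dim(\mathcal L\cap\mathcal S(\ker S))\ge2\}\big)$$
has dimension at most $D-2$. Since $d(r+1)-d(r)\ge2$, every positive semidefinite matrix of nullity greater than $r$ projects into $\Delta_1$.

Note that $\dim\mathcal N_r=D$. If $\pi$ has no regular point on $\mathcal N_r$, then $\Sigma(C)$ is empty outside a nowhere dense set, and we are done. Otherwise, by analyticity, its critical set has dimension at most $D-1$.

Let $\Delta_2$ consist of the points with infinitely many preimages in $\mathcal N_r$. Regular points are isolated in their fibers, and a semialgebraic set has finitely many isolated points. Each infinite fiber thus meets the critical set in positive dimension. By (5), $\dim\Delta_2\le D-2$. Put $\Delta=\Delta_1\cup\Delta_2$.

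*Step 2: Choosing a face of $Q$.* A *normal* at $c\in\partial Q$ will mean a matrix $X\in\mathcal L$ with $X\succeq0$, $\operatorname{tr}X=1$, and $X\cdot c=0$. Every boundary point has one. If $c=\pi(S)$ with $S\succeq0$, then each normal lies in $\mathcal L\cap\mathcal S(\ker S)$. Consequently a point of $\partial Q\setminus\Delta$ has a unique normal, and its rank is at most $r$.

Let $\mathcal X$ be the set of these normals, and put $F_X=\{c\in Q\mid X\cdot c=0\}$ for $X\in\mathcal X$. A normal at a relative interior point of $F_X$ vanishes on all of $F_X$, and so equals $X$. The relative interiors $\operatorname{ri}F_X$ are therefore pairwise disjoint. We claim that some $X\in\mathcal X$ satisfies
$$\dim(\Delta\cap F_X)<\dim F_X.\tag{6}$$
If not, the semialgebraic sets
$$\{(X,c)\mid X\in\mathcal X,\ c\in\Delta\cap\operatorname{ri}F_X\}\quad\text{and}\quad\{(X,c)\mid X\in\mathcal X,\ c\in F_X\}$$
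have fibers of equal dimension over every $X$. By (5), they have equal dimension. But the first projects injectively into $\Delta$, whereas the projection of the second contains $\partial Q\setminus\Delta$. This would give $D-2\ge D-1$.

Fix $X$ satisfying (6). Put $k=\operatorname{rank}(X)$, $U=\ker X$, and $\mathcal M_X=\mathcal M\cap\mathcal S(U)$. We have $1\le k\le r<n$.

*Step 3: Induction on the face.* For $C\in\mathcal S(U)$, every positive semidefinite $S\in C+\mathcal M$ satisfies $X\cdot S=0$. It therefore lies in $C+\mathcal M_X\subseteq\mathcal S(U)$.

Call a matrix $C\in\mathcal S(U)$ *typical* if it is positive definite on $U$, $\pi(C)\notin\Delta$, and $C+\mathcal M_X$ is transversal within $\mathcal S(U)$ to $\mathcal N_r\cap\mathcal S(U)$. The last manifold consists of the positive semidefinite matrices of nullity $r-k$ on $U$. By (6) and Sard's theorem, almost every positive definite matrix on $U$ is typical.

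For typical $C$, the set $\Sigma(C)$ is finite and contained in $\mathcal N_r$. If nonempty, it is also a manifold of dimension $\dim\mathcal M_X-d(r-k)$. So it is empty unless $\dim\mathcal M_X=d(r-k)$, and in that case the induction hypothesis applies to $\mathcal M_X$. Either way, there is a typical $C_0$ with
$$|\Sigma(C_0)|\le2^{r-k}.\tag{7}$$

*Step 4: Each point splits into at most two.* Let $S_0\in\Sigma(C_0)$ and $W=\ker S_0$. Because $\pi(C_0)\notin\Delta_1$, we have $\mathcal L\cap\mathcal S(W)=\mathbb RX$. The compression $\mathcal M\to\mathcal S(W)$ thus has image $X^\perp\cap\mathcal S(W)$ and a one-dimensional kernel $\mathbb RY_0$.

By transversality and equality of dimensions, the compression $\mathcal M_X\to\mathcal S(W\cap U)$ is bijective. Hence $Y_0\notin\mathcal M_X$, that is, $Y_0X\ne0$. In block form with respect to $W\oplus W^\perp$, regarding $X$ as a matrix on $W$, we obtain
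$$(Y_0)_{11}=0,\qquad (Y_0)_{21}X\ne0.\tag{8}$$

Write $\mathcal M=\mathbb RY_0\oplus\mathcal M_1$. For $C$ near $C_0$, a matrix in $C+\mathcal M$ near $S_0$ has the form $S_0+H$, where $H=C-C_0+tY_0+Y_1$ with $t$ and $Y_1\in\mathcal M_1$ small. It belongs to $\Sigma(C)$ exactly when the Schur complement
$$\sigma=H_{11}-H_{12}\big((S_0)_{22}+H_{22}\big)^{-1}H_{21}$$
vanishes. By the implicit function theorem, the vanishing of the component of $\sigma$ orthogonal to $X$ determines $Y_1$ as a smooth function of $(C,t)$, with $Y_1(C_0,t)=O(t^2)$.

There remains the scalar equation $\varphi(C,t):=X\cdot\sigma=0$. Since $X\perp\mathcal M$,
$$\varphi(C_0,t)=-t^2\operatorname{tr}\big(X(Y_0)_{12}(S_0)_{22}^{-1}(Y_0)_{21}\big)+O(t^3).$$
The trace is positive by (8). Thus $\varphi$ is strictly concave in $t$ near $(C_0,0)$, and it has at most two zeros there for each $C$.

By properness of $\pi$, all points of $\Sigma(C)$ lie near $\Sigma(C_0)$ when $C$ is near $C_0$. It follows from (7) that $|\Sigma(C)|\le2^{r-k+1}\le2^r$ on a neighborhood of $C_0$ in $\mathcal{SF}^n$. This neighborhood meets $\mathcal{SF}^n_{++}$, because $C_0\succeq0$. □

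Lemma 2.3 settles the case $\rho=0$. For the general case we use facial reduction (Borwein and Wolkowicz [10]). Given any subspace $\mathcal M\subseteq\mathcal{SF}^n$, call a nonempty family $\mathcal B$ of $r$-dimensional subspaces a *sheet of order $r$* for $\mathcal M$ if it has two properties:

(a) the compression $\mathcal M\to\mathcal S(W)$ is onto for every $W\in\mathcal B$;

(b) the assertion of Lemma 2.1(i) holds.

These properties imply that a sheet is open in the Grassmannian. Each $\mathcal B(b)$ is a sheet.

**Lemma 2.4.** *Let $\mathcal B$ be a sheet of order $r$ for $\mathcal M$, and let $0\preceq P\in\mathcal M$ have rank $\kappa$ and kernel $N$. Then $\kappa\le r$, and $\mathcal B'=\{W\cap N\mid W\in\mathcal B\}$ is a sheet of order $r-\kappa$ for $\mathcal M|_N$ in the space $N$. An $r$-dimensional subspace $U$ belongs to $\mathcal B$ if and only if $U\cap N\in\mathcal B'$.*

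**Proof.** Let $W\in\mathcal B$, and let $Y\in\mathcal M$ be positive definite on $W\cap N$. Such a $Y$ exists by (a). Suppose that $Y$ is positive definite on $U'\subseteq N$, and choose any $U$ with $U\cap N=U'$ and $U+N=\mathcal F^n$. For large $t$, the matrix $Y+tP$ is positive definite on each of $W$ and $U$. By (b),
$$\dim U'+\kappa\le r,\quad\text{and $U\in\mathcal B$ if equality holds.}\tag{9}$$
Take $U'=W\cap N$, whose dimension is at least $r-\kappa$. Equality then holds in (9), which proves $\kappa\le r$ and the last assertion. For general $U'$, (9) is property (b) for $\mathcal B'$. Property (a) is inherited by compression. □

**Proof of Theorem 2.2.** Convexity was proved in Lemma 2.2. Distinct components of $E$ have disjoint sheets, so we must bound the number of these sheets. Assume $E\ne\varnothing$.

Apply Lemma 2.4 repeatedly, with the same choices for all sheets, until we reach a subspace $N$ for which $\mathcal M'=\mathcal M|_N$ has no nonzero positive semidefinite element. At each step the ranges of the matrices in $\mathcal K$ stay in the current subspace. At the end, $\mathcal K$ contains a matrix with range $N$, by separation. Hence $\dim N=n-\rho$ and $r':=r-\rho\ge0$.

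Each $\mathcal B=\mathcal B(b)$ gives a sheet $\mathcal B'$ of order $r'$ for $\mathcal M'$. For $r$-dimensional $W$,
$$W\in\mathcal B\iff W\cap N\in\mathcal B'.\tag{10}$$
Here the right side forces $W+N=\mathcal F^n$, so the intermediate intersections have the dimensions required in Lemma 2.4. By (10), disjoint sheets remain disjoint. If $r'=0$, there is at most one, so assume $r'\ge1$.

We claim that $\dim\mathcal M'=d(r')$. Fix one $\mathcal B$, take $C'\in\mathcal S(N)$ positive definite on $N$, and put
$$V=\{S\in C'+\mathcal M'\mid S\succeq0,\ N\cap\ker S\in\mathcal B'\}.$$
By (a), this is a transversal intersection in $\mathcal S(N)$. It is therefore a manifold without boundary, of dimension $\dim\mathcal M'-d(r')$.

The set $V$ is bounded, since $\mathcal M'$ has no nonzero positive semidefinite element. It is also closed. Indeed, if $S_j\in V$ tend to $S$, then $N\cap\ker S$ has dimension at least $r'$. The matrix $C'-S\in\mathcal M'$ is positive definite on this subspace, and on $N\cap\ker S_j$ for large $j$. Property (b) gives $N\cap\ker S\in\mathcal B'$.

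Next, every $Z\in C'+\mathcal M'$ satisfies $Z\cdot X=C'\cdot X>0$ for $0\ne X\in\mathcal K$. So $Z\in\mathcal C$ by (1), and $Z\mapsto s_{\mathcal B}(Z)|_N$ maps $C'+\mathcal M'$ continuously into $V$. If $Z\in V$, then $\ker Z=N^\perp\oplus(N\cap\ker Z)$ belongs to $\mathcal B$ by (10), and uniqueness in (4) gives $s_{\mathcal B}(Z)=Z$. Thus $V$ is a retract of an affine space, and it is nonempty and contractible.

A compact manifold without boundary has nonzero top homology modulo 2. If it is contractible, its dimension must be zero. This proves the claim.

We can now apply Lemma 2.3 to $\mathcal M'$. For a suitable $C'$, the affine space $C'+\mathcal M'$ contains at most $2^{r'}$ positive semidefinite matrices of nullity $r'$ on $N$. Each sheet contributes the matrix $s_{\mathcal B}(C')|_N$, and these matrices are distinct by (10). Hence $E$ has at most $2^{r'}=2^{p+1-\rho}$ components. □

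The bound is attained throughout its range. The example uses the familiar triangular affine spaces of nonsingular matrices (see de Seguins Pazzis [11]).

**Example 2.1.** Let $n\ge r+1$ and $0\le\rho\le r$. Put $\tau(j)=j$ for $j\le\rho$, and $\tau(j)=j+1$ for $\rho<j\le r$. Let the equations prescribe
$$\operatorname{Re}X_{i,\tau(i)}\quad(1\le i\le r),\qquad X_{i,\tau(j)}\quad(1\le i<j\le r).$$
These are $d(r)$ real equations. The matrix $\operatorname{diag}(0_\rho,I_{n-\rho})$ has the largest rank in $\mathcal K$, so $\rho$ has its previous meaning.

For real $t=(t_{\rho+1},\dots,t_r)$, let $b(t)$ require $X_{ii}=1$ for $i\le\rho$ and $\operatorname{Re}X_{i,i+1}=t_i$ for $\rho<i\le r$, with all other prescribed entries zero. One solution is
$$\sum_{i\le\rho}e_ie_i^{\mathrm T}+\sum_{i:\,t_i\ne0}(e_i+t_ie_{i+1})(e_i+t_ie_{i+1})^{\mathrm T}.$$
If some $t_i$ is zero, its rank is at most $p$. If no $t_i$ is zero, then in every solution the submatrix $(X_{i,\tau(j)})_{i,j\le r}$ is triangular and nonsingular, so $b(t)\in E$.

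The $2^{r-\rho}$ sign vectors $t$ thus give points of $E$, and the midpoint of any two lies outside $E$. Since the components are convex, these points belong to distinct components.

One more equation destroys the convexity assertion, for every $p$.

**Example 2.2.** Let $n=2r$, and let $Z$ be the upper right block of order $r$ in $X$. Prescribe the real parts of the diagonal entries of $Z$ and all entries above its diagonal. In addition, prescribe $Z_{21}$ in the real case, or $\operatorname{Im}Z_{11}$ in the complex case. This gives $d(r)+1$ equations.

Define $b_\theta$ as follows. In the real case, the leading block of order two in $Z$ is the rotation by $\theta$. In the complex case, $Z_{11}=e^{\mathrm i\theta}$. The remaining prescribed values are $1$ on the diagonal and $0$ above it. Each $b_\theta$ is feasible and forces $Z$ to be nonsingular, so the $b_\theta$ form a circle of exceptional right-hand sides. However, $(b_0+b_\pi)/2$ has the solution $\sum_i(e_i+e_{r+i})(e_i+e_{r+i})^{\mathrm T}$, summed over the remaining diagonal positions, and its rank is at most $p$.

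## 3. Extensions and related results

Shapiro's system and Example 2.1 have many components because their constraints are special. We return to $r=p+1\ge2$ and $m=d(r)$.

**Theorem 3.1.** *Let $p\ge1$ and $m=d(p+1)$.*

(i) *If $\mathcal K$ contains no nonzero matrix of rank at most $p$, then $E$ is convex, possibly empty.*

(ii) *For almost every $(A_1,\dots,A_m)\in(\mathcal{SF}^n)^m$, the set $E$ is convex, possibly empty.*

**Proof.** (i) Suppose that $b_1,b_2$ lie in different components, with sheets $\mathcal B_1,\mathcal B_2$. In the proof of Theorem 2.2 we then have $r'\ge1$. Consider the proof of Lemma 2.3 for $\mathcal M'$. The sets $\Sigma(C')$ are nonempty for all positive definite $C'$, so that proof does not stop in Step 1. It produces $X\in\mathcal K$ of rank $k$, with $1\le k\le r'$. Our hypothesis forces $k=r'=r$, and so $\rho=0$.

By (7) and properness, $\Sigma(C_0)$ is a single point $S_0$. Both $s_{\mathcal B_1}(C)$ and $s_{\mathcal B_2}(C)$ tend to $S_0$ as $C\succ0$ tends to $C_0$. Hence both sheets accumulate at $W=\ker S_0$.

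We first reduce to $n=r+1$. Subspaces near $W$ are graphs $W_G$ of maps $G:W\to W^\perp$. Such a graph is basic exactly when the determinant $\delta(G)$ of
$$\mathcal M\to\mathcal S(W),\qquad Y\mapsto Y_{11}+Y_{12}G+G^{\mathrm H}Y_{21}+G^{\mathrm H}Y_{22}G,$$
taken in fixed bases, is nonzero. At $G=0$ this map has kernel $\mathbb RY_0$ and image $X^\perp\cap\mathcal S(W)$. The differential of $\delta$ at zero is therefore a nonzero multiple of
$$G\mapsto\operatorname{Re}\operatorname{tr}\big(X(Y_0)_{12}G\big).$$
By (8), it is nonzero at some $G_0$ of rank one.

Near $W$, the set $\mathcal G$ thus consists of the two sides of a smooth hypersurface. One side lies in $\mathcal B_1$ and the other in $\mathcal B_2$. The subspace $W+\operatorname{range}G_0$ has dimension $r+1$ and contains $W_{\pm\epsilon G_0}$, so it contains a member of each sheet. Compress the constraints to this subspace. The hypothesis persists, and $b_1,b_2$ remain exceptional with disjoint sheets. We may therefore assume $n=r+1$, and again $\rho=0$.

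In the notation of Lemma 2.3, let $Q_1=\{c\in Q\mid X^\circ\cdot c=1\}$. This compact convex set has dimension $d(r+1)-d(r)-1$, which is also the real dimension of
$$\{S\succeq0\mid\operatorname{rank}(S)=1,\ X^\circ\cdot S=1\}\cong\mathcal F\mathbb P^r.$$
On $\operatorname{ri}Q_1$, the maps $s_{\mathcal B_1}$ and $s_{\mathcal B_2}$ are continuous right inverses of $\pi$, with disjoint images in this projective space.

At a relative boundary point of $Q_1$, a normal has rank at least $n-1$. Such a point therefore has exactly one positive semidefinite preimage, and that preimage has rank one. By compactness, both maps extend continuously to $Q_1$, and they agree on its boundary.

Gluing two copies of $Q_1$ along the boundary gives a continuous injection of a sphere into $\mathcal F\mathbb P^r$, which has the same dimension. By invariance of domain, it is a homeomorphism. This is impossible for $r\ge2$.

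(ii) Consider $q(R)=\mathcal A(RR^{\mathrm H})$ on $\mathcal F^{n\times p}\setminus\{0\}$. For fixed $R$, its value is a surjective linear function of $(A_1,\dots,A_m)$. By the parametric form of Sard's theorem, zero is a regular value of $q$ for almost every tuple. If $q$ has a zero, its image contains a neighborhood of the origin. By homogeneity the image is then $\mathbb R^m$, and $E$ is empty. If $q$ has no zero, part (i) applies. □

The remaining component cannot in general be removed by perturbing the constraints.

**Example 3.1.** Let $n>r$, identify $\mathbb R^m$ with $\mathcal{SF}^r$, and put
$$\mathcal A(X)=X_{11}-\Phi(X_{22}),$$
where $X_{11}$ has order $r$ and $\Phi$ is linear. Suppose that $\Phi(Z)\succ0$ for all $0\ne Z\succeq0$. The choice $\Phi(Z)=(\operatorname{tr}Z)I_r/(n-r)$ makes $\ker\mathcal A$ the subspace of Bohnenblust in [1, Example 2.2].

Every $b\succ0$ is exceptional, and its sheet contains the span $W$ of the first $r$ coordinates. Theorem 3.1(i) and Lemma 2.2 give $E=\mathcal{SF}^r_{++}$. The compact set of positive semidefinite matrices with trace one and rank at most $p$ has an image that misses the closed ray $\{tI_r\mid t\ge0\}$. This persists under small perturbations of $\mathcal A$, as does the positive definiteness of $X_W(I_r)$ on $W$. So $E$ is nonempty for an open set of constraint matrices.

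For an arbitrary linear $\Phi$, we have $I_r\in E$ if and only if $\Phi$ preserves positive semidefiniteness. Sufficiency is clear. For necessity, suppose that $\Phi(zz^{\mathrm H})\not\succeq0$, and scale $z$ so that $I_r+\Phi(zz^{\mathrm H})$ is positive semidefinite and singular. Write this matrix as $RR^{\mathrm H}$ with $p$ columns in $R$. Stacking $R$ above $[z,0,\dots,0]$ gives a factor of a solution of rank at most $p$. Thus membership in $E$ includes the problem of deciding nonnegativity of a real biquadratic form, which is NP-hard (Ling et al. [15]). The cones in Theorem 2.2 need not be easy to recognize.

On each cone, however, optimization takes a simple form. The following statement is immediate from Lemmas 2.1 and 2.2, on writing $C-s_{\mathcal B}(C)=\sum_i y_iA_i$.

**Corollary 3.1.** *In the setting of Theorem 2.2, fix a component of $E$ and a matrix $C\succ0$. There are a subspace $W$ of dimension $p+1$ and a vector $y$ such that, for every $b$ in that component, the program $\min\{C\cdot X\mid X\in\Omega(b)\}$ has optimal value $b^{\mathrm T}y$ and a unique optimal solution, whose range is $W$.*

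This is a semidefinite counterpart of the nonsubstitution property of Leontief systems, where one optimal basis serves all positive right-hand sides; see Veinott [20].

Finally, we translate the results into statements about quadratic maps. Taking $p=1$ shows what remains of Polyak's theorem [18], and of its complex version [1, Theorem 3.2], when no definite combination is available.

**Corollary 3.2.** *Let $J$ be the joint range of any three real quadratic forms, or any four Hermitian forms, in finitely many variables. Then $\operatorname{conv}(J)\setminus J$ is a union of at most four disjoint convex cones, and four can occur. If the forms have no common nontrivial zero, this set is convex.*

**Proof.** For $p=1$ we have $\operatorname{conv}(J)\setminus J=E$. Apply Theorem 2.2, Example 2.1, and Theorem 3.1(i). □

Beck [6] proved convexity theorems for the ranges of quadratic matrix functions, under restrictions on their number or assumptions of definiteness. The next result treats the borderline number with no assumption on the coefficients.

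**Corollary 3.3.** *Let $p\ge1$, and let $\ell=p+1$ if $\mathcal F=\mathbb R$, or $\ell=2p+1$ if $\mathcal F=\mathbb C$. Let $J$ be the joint range of*
$$f_i(Z)=\operatorname{tr}(Z^{\mathrm H}Q_iZ)+2\operatorname{Re}\operatorname{tr}(B_i^{\mathrm H}Z)+c_i,\qquad Z\in\mathcal F^{q\times p},\quad i=1,\dots,\ell,$$
*where $Q_i\in\mathcal{SF}^q$, $B_i\in\mathcal F^{q\times p}$, and $c_i\in\mathbb R$. Then $\operatorname{conv}(J)\setminus J$ is a union of at most two disjoint convex sets.*

**Proof.** We may assume $c_i=0$. Consider positive semidefinite matrices
$$X=\begin{bmatrix}X_{11}&Z^{\mathrm H}\\ Z&G\end{bmatrix},$$
and let $\mathcal A(X)$ list $X_{11}\in\mathcal{SF}^p$ and the $\ell$ numbers $Q_i\cdot G+2\operatorname{Re}\operatorname{tr}(B_i^{\mathrm H}Z)$. There are $d(p)+\ell=d(p+1)$ equations, and $\rho\ge p$.

When $X_{11}=I_p$, we have $G\succeq ZZ^{\mathrm H}$, with equality exactly when $\operatorname{rank}(X)=p$. Write $G-ZZ^{\mathrm H}=q^{-1}\sum_{j=1}^qH_jH_j^{\mathrm H}$ with $H_j\in\mathcal F^{q\times p}$. Then $X$ is the average of the rank-$p$ matrices associated with $Z\pm H_j$. It follows that
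$$\operatorname{conv}(J)\setminus J=\{v\mid(I_p,v)\in E\}.$$
By Theorem 2.2, this is an affine section of at most two disjoint convex cones. □
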